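# Predicting the Finite Newton Method for the Quadratic Penalty Function Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract:* The quadratic penalty function of a linear program can be minimized by a finite Newton method. We show that this method, run in exact arithmetic from Pinar's starting point, can simulate any polynomial-space computation on a feasible linear program of polynomial size. It is therefore PSPACE-hard to decide which optimal solution it returns, whether a given variable ever becomes negative, or whether it stops within a given number of iterations. This holds for the exact line search, for unit steps, and for Armijo backtracking from the unit step with constant at most 1/3. The programs have zero objective, so the penalty parameter has no influence on the iterates. A corresponding result follows for Huber regression from a prescribed starting point.

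*Key Words:* Quadratic Penalty Functions. Linear Programming. Finite Newton Method. Huber Regression. PSPACE-Hardness.

## 1 Introduction

Let $A$ be a rational $m\times n$ matrix. With the linear program

$$[\mathbf P]\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0$$

we associate the penalty function

$$F(x,t)=t\,c^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|x_-\|^2,\qquad t>0, \tag{1}$$

where $x_-=\max\{-x,0\}$ and $x_+=\max\{x,0\}$ componentwise. Pinar [15] showed that the minimizers of $F$ form piecewise linear paths ending in the optimal set of $[\mathbf P]$, and built a finite algorithm on this fact. Its engine is the Newton method that Madsen and Nielsen [12] developed for Huber regression. Closely related iterations are used for support vector machines [11, 14] and in augmented Lagrangian solvers [10].

A finiteness proof says little about what happens before termination, or about which optimal solution is reached. The purpose of this paper is to show that neither can be predicted efficiently unless P = PSPACE.

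From a Boolean circuit $\Phi$, a string $w$ and a binary integer $M$, we construct in polynomial time a program $[\mathbf P]$ with $c=0$ whose optimal set is a line segment. From the starting point prescribed in [15], the signs of the Newton iterates display $\Phi(w),\Phi^2(w),\dots,\Phi^M(w)$. The method returns an endpoint of the segment if the first bit of $\Phi^M(w)$ is 1, and a relative interior point otherwise. The linear program itself can be solved by substitution, so the difficulty belongs entirely to the method. An exponential iteration count is a by-product.

The closest earlier results concern other algorithms. PSPACE-hardness was proved for the Lemke–Howson method in [9], for a specially designed simplex rule in [1], for Dantzig's rule in [7], and for online gradient descent in [4]; see also [6]. Exponential examples are known for regularization paths [8, 13] and for Wolfe's method [5]. Cycling of an undamped Newton method for complementarity problems is studied in [3]. We know of no earlier hardness result for predicting Newton's method with line search on a convex piecewise quadratic function.

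The division of our construction into a clock and a circuit follows Fearnley and Savani [7]. The clock rests on the sawtooth expansion of a parabola used by Yarotsky [16]. A polygon with exponentially many vertices on a parabola also underlies the lower bound of [2] for convex quadratic maximization.

The new difficulty is that a Newton step changes many signs at once, while the line search couples all variables and forces a convex function to decrease. We overcome it with the following observation. The Newton model treats a violated inequality as an equation, even if the rest of the function pulls toward the feasible side. An arbitrarily small violation therefore holds the next Newton point near a hyperplane. In this way a circuit that contributes almost nothing to $F$ can steer the clock. The clock in turn supplies enough descent to keep all step lengths close to one, which is what the circuit needs.

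## 2 The Finite Newton Method

From now on $c=0$, and we write $F(x)$ for (1). The *active set* at $x$ is $S(x)=\{i\mid x_i\le0\}$. For an index set $S$ put

$$Q_S(x)=\tfrac12\|Ax-b\|^2+\tfrac12\sum_{i\in S}x_i^2,\qquad \mathcal C_S=\{x\mid x_i\le0\ (i\in S),\ x_i\ge0\ (i\notin S)\}.$$

Thus $F=Q_S$ on $\mathcal C_S$. The starting point of [15, Section 6] is the solution of

$$(A^TA+I)x^0=A^Tb. \tag{2}$$

Since $Q_S$ always has a minimizer, the method of [15, Section 4.1] reads as follows.

```
repeat
    S = S(x)
    h = the shortest vector such that x + h minimizes Q_S
    if x + h lies in C_S then return x + h
    x = x + αh
```

We call $\hat x=x+h$ the *Newton point*. If $[\mathbf P]$ is feasible, the returned point solves it, and the outer loop of [15] stops without reducing $t$.

Let $\varphi(\alpha)=F(x+\alpha h)$. The exact line search takes the smallest minimizer $\alpha^*\ge 0$ of $\varphi$. We call a step length *admissible* if it lies in the closed interval with endpoints $\alpha^*$ and $1$.

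*Lemma 1: Let $D=\|Ah\|^2+\sum_{i\in S}h_i^2$. For $\alpha\ge0$,*

$$\varphi'(\alpha)=(\alpha-1)D+\sum_iE_i(\alpha),\qquad E_i(\alpha)=\begin{cases}|h_i|\,(x_i+\alpha h_i)_-& i\notin S,\\ -|h_i|\,(x_i+\alpha h_i)_+& i\in S.\end{cases} \tag{3}$$

*Furthermore, $\varphi(1)\le\varphi(0)-\frac12D+\frac12\sum_{i\notin S}(\hat x_i)_-^2$.*

*Proof:* Since $\hat x$ minimizes $Q_S$, we have $Q_S(x+\alpha h)=Q_S(\hat x)+\frac12(\alpha-1)^2D$. At any point $x'$,

$$F(x')-Q_S(x')=\tfrac12\sum_{i\notin S}(x'_i)_-^2-\tfrac12\sum_{i\in S}(x'_i)_+^2 .$$

This gives the inequality, and differentiation gives (3). ■

We shall reduce from *circuit iteration*. An instance consists of a circuit $\Phi:\{0,1\}^r\to\{0,1\}^r$, a string $w$ and an integer $M\ge1$ in binary. It is *positive* if the first bit of $\Phi^M(w)$ is 1. Deciding this is PSPACE-hard, since $\Phi$ can be the transition map of a Turing machine with a polynomially bounded tape.

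## 3 A Clock and a Controller

### 3.1 A Long Polygonal Path

Fix $\ell\ge3$ and put $N=2^\ell$, $T=N-1$ and $a_i=2^{\ell-i}$. The *clock vector* $g$ has coordinates

$$\tau,\qquad g_{s,i}\quad(s\in\{0,1\},\ 1\le i\le\ell-1),\qquad \zeta .$$

We abbreviate $g_{s,0}=\tau+s$. The *walls* are the affine functions

$$g_{s,i}-g_{s,i-1},\qquad g_{s,i}+g_{s,i-1}-2a_i,\qquad \zeta .$$

The first two belong to the coordinate $g_{s,i}$, and the last to $\zeta$. We index walls by $f$ and write $R_f(g)$ for their values. Define

$$q(g)=\tfrac12(2\tau-N)^2+\sum_{s=0}^1\sum_{i=1}^{\ell-1}a_i\,g_{s,i}+2\zeta .$$

For $0\le\tau\le T$ let $\gamma(\tau)$ be the clock vector with first coordinate $\tau$, with $g_{s,i}=\operatorname{dist}(\tau+s,2a_i\mathbb Z)$, and with $\zeta=0$. This path is affine between consecutive integers. Write $\gamma^k=\gamma(k)$.

For $0\le k<T$ let $\mathcal F_k$ be the set of walls that vanish on the whole segment $[\gamma^k,\gamma^{k+1}]$. Put $\mathcal F_{-1}=\mathcal F_T=\emptyset$.

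*Lemma 2:*

*(a) For $0\le k\le T$ we have $R_f(\gamma^k)=0$ if $f\in\mathcal F_{k-1}\cup\mathcal F_k$, and $R_f(\gamma^k)\le-2$ otherwise.*

*(b) For $1\le k<T$ the set $\mathcal F_k\setminus\mathcal F_{k-1}$ consists of one wall $f$, and $R_f(\gamma^{k-1})=-2$.*

*(c) For $0\le k<T$ the functions $\tau$ and $R_f$, $f\in\mathcal F_k$, form an affine coordinate system. The linear part of its inverse has entries in $\{0,\pm1\}$. In these coordinates*

$$q(g)=2(\tau-k-1)^2+\sum_{f\in\mathcal F_k}m_fR_f(g)+\text{const},\qquad 2\le m_f\le N, \tag{4}$$

*where the $m_f$ depend on $k$.*

*Proof:* On the path, $g_{s,i}=\min\{g_{s,i-1},\,2a_i-g_{s,i-1}\}$. Hence one wall of $g_{s,i}$ vanishes and the other equals $-2|g_{s,i-1}-a_i|$. Both vanish exactly when $\tau+s$ is an odd multiple of $a_i$. There $g_{s,i-1}$ passes through $a_i$ with constant slope $\pm1$, so the two walls exchange roles.

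For $1\le k\le N-2$, exactly one of $k$ and $k+1$ is even. That number lies in $[2,N-2]$, so it is an odd multiple of exactly one of $a_1,\dots,a_{\ell-1}$. No such coincidence occurs at $k=0$ or $k=T$. This proves (a) and (b).

The set $\mathcal F_k$ contains one wall for each coordinate other than $\tau$, so we can solve for $g$ by forward substitution, with coefficients $0,\pm1$. Apart from its term in $\tau^2$, the function $q$ is affine. The coefficient of the wall of $g_{s,i}$ is $a_i\pm a_{i+1}\pm\dots\pm a_{\ell-1}\in[2,N]$. That of $\zeta$ is 2.

It remains to compute $q$ along the path. For $\lambda\in[0,N]$ let $G_i=\operatorname{dist}(\lambda,2a_i\mathbb Z)$, so that $G_0=\lambda$. Then

$$G_{i-1}(a_{i-1}-G_{i-1})=G_i(a_i-G_i)+a_iG_i,$$

and summation gives

$$\lambda(N-\lambda)=\sum_{i=1}^{\ell-1}a_iG_i+G_{\ell-1}(2-G_{\ell-1}).$$

Thus $\sum a_iG_i$ is the linear interpolant of $\lambda(N-\lambda)$ at the even integers. On the interpolation interval with midpoint $\lambda_0$ its slope is $N-2\lambda_0$. For $k<\tau<k+1$ the midpoints belonging to $\lambda=\tau$ and $\lambda=\tau+1$ add up to $2k+2$. The derivative of $q(\gamma(\tau))$ is therefore $4\tau-2N+2N-4(k+1)=4(\tau-k-1)$. This proves (4). ■

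So $\gamma^{k+1}$ minimizes $q$ on the line where the walls of $\mathcal F_k$ vanish. Since $m_f>0$, the function $q$ pulls away from each of these walls, toward the side $R_f<0$.

*Example 1:* For $\ell=3$ the path has the following vertices.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $g_{0,1}$ | 0 | 1 | 2 | 3 | 4 | 3 | 2 | 1 |
| $g_{0,2}$ | 0 | 1 | 2 | 1 | 0 | 1 | 2 | 1 |
| $g_{1,1}$ | 1 | 2 | 3 | 4 | 3 | 2 | 1 | 0 |
| $g_{1,2}$ | 1 | 2 | 1 | 0 | 1 | 2 | 1 | 0 |
| $q$ | 38 | 36 | 34 | 32 | 30 | 28 | 26 | 24 |

The clock provides four periodic signals:

$$P_0=g_{1,\ell-1}-\zeta,\qquad P_1=g_{0,\ell-1}-\zeta,\qquad P_2=2-P_0,\qquad P_3=2-P_1 .$$

They satisfy

$$P_j(\gamma^k)=\operatorname{dist}(k-j+1,\,4\mathbb Z). \tag{5}$$

In particular, $P_j(\gamma^k)$ vanishes only for $k\equiv j-1$, and it equals 1 for $k\equiv j$. All congruences and phase indices are taken modulo 4.

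### 3.2 Threshold Networks

A *network* is a finite set of *gates*, each with a *phase* in $\{0,1,2,3\}$. A gate $v$ of phase $j$ has an input function

$$I_v(y)=\sum_{v'}W_{vv'}y_{v'}-\kappa_v,$$

where $v'$ ranges over the gates of phase $j-1$, the weights are integers, and $\kappa_v\in\mathbb Z+\frac12$.

A *run* starts from a 0–1 vector $y^0$ supported on phase 0. We set $y_v^{k+1}=1$ if $v$ has phase $k+1$ and $I_v(y^k)>0$, and $y^{k+1}_v=0$ otherwise. If $y_v^k=1$, we say that $v$ *fires* at time $k$.

*Lemma 3: From an instance of circuit iteration one can compute in polynomial time an integer $\ell\ge3$, a positive multiple $d$ of 4 with $dM\le T-3$, a network and a vector $y^0$ with the following properties.*

*(a) For each wall $f$ and phase $j$ there is a gate $v(f,j)$ of phase $j$. It fires at a time $k\le T$ exactly when $k\equiv j$ and $f\in\mathcal F_k$.*

*(b) There is a gate "out" that does not fire before time $T$. It fires at time $T$ exactly when the instance is positive.*

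*(c) There are $r$ gates of phase 0 that hold $\Phi^e(w)$ at time $ed$, for $0\le e\le M$.*

*(d) $y^{T+1}=0$.*

*Proof:* We use one more special gate, "stop", which is to fire at time $T$ and not before. Both out and stop have phase 3.

For each multiple $k$ of 4 with $-d<k\le N+d$, let the record $Z(k)$ consist of:

- the integer $k$ in binary;
- the string $\Phi^{e(k)}(w)$, where $e(k)=\max\{0,\min\{\lfloor k/d\rfloor,M\}\}$;
- the values required of the gates $v(f,j)$, out and stop at times $k,\dots,k+3$, taken to be zero outside $[0,T]$.

For $-d<k\le N$, the record $Z(k+d)$ is computable from $Z(k)$ in polynomial time. Indeed, $\Phi$ is applied exactly when $0\le k<dM$, and membership in the sets $\mathcal F_k$ is decided from the formula for $\gamma$.

For any $d\le N$, this map has a circuit whose size is bounded by a fixed polynomial in $\ell$ and the length of the instance. Take $d$ to be four times this bound, and take the least $\ell\ge3$ with $2^\ell\ge d(M+1)$. Both numbers are polynomially bounded, and $dM\le T-3$.

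Conjunction, disjunction, negation, copying and constants are all threshold functions. Insert copies so that the circuit has layers $0,\dots,d$, each reading only the preceding one. Identify layer $d$ with layer 0, and give layer $i$ the phase $i\bmod4$.

Define $y^0$ on layers $i=0,4,\dots,d-4$ to be the values computed there from the input $Z(-i)$. By induction, at time $k$ each layer $i\equiv k$ holds the values computed from $Z(k-i)$. In particular, layer 0 holds $Z(k)$ when $k\equiv0$. A special gate of phase $j$ is obtained from its bit in layer 0 by a chain of $j$ copies.

Finally, make stop an additional input of every gate of phase 0, with a negative weight large enough to prevent firing. This changes nothing up to time $T$ and gives (d). ■

## 4 The Linear Program

Let $L$ be $\ell$ plus the encoding length of the network. The construction has one small parameter $\omega$. We write $O(\omega^a)$ for a quantity bounded in absolute value by $2^{p(L)}\omega^a$, where the polynomial $p$ does not depend on the instance, on $\omega$, or on the iteration index.

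The proofs use finitely many such estimates, and every comparison involving one has at least a factor $\omega$ to spare. Hence all of them hold for $\omega=2^{-p_0(L)}$ with a suitable fixed polynomial $p_0$. We make this choice.

### 4.1 Variables and Equations

For each gate $v$ we introduce a real variable $u_v$, and we write $P_v$ for the signal $P_j$ of its phase. Define

$$r_v(g,u)=u_v-3P_v(g)+\omega^2I_v(u),\qquad r_{f,j}(g,u)=R_f(g)+\omega^{15}u_{v(f,j)} .$$

The program will require all these functions to be nonpositive. Each wall thus appears in four copies, and a firing gate tightens its copy slightly.

We also introduce *switches* $\rho_v$ and $\rho_{f,j}$, and three *readout variables* $\sigma_1,\sigma_2,\sigma_3$. The nonnegative variables of the program, collected in a vector $\tilde x$, are

$$\omega^5\sigma_1,\ \omega^5\sigma_2,\ \omega^5\sigma_3,\qquad -\omega^5\rho_v,\qquad -\omega^{-8}\rho_{f,j},\qquad g+\omega^{-11}\mathbf 1,\qquad u+\omega^{-11}\mathbf 1 .$$

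In particular $x_1=\omega^5\sigma_1$, and a switch is active exactly when its value $\rho$ is nonnegative. We describe points by their coordinates $(g,u,\rho,\sigma)$.

Let $g^*$ be the clock vector with

$$\tau^*=N/2+\omega^9,\qquad g^*_{s,i}=-2^{\ell+i}\omega^{-10},\qquad \zeta^*=g^*_{0,\ell-1}-1 .$$

We define $\tilde A\tilde x-\tilde b$ to have the components

$$2(\tau-\tau^*),\qquad 2^{-i}\omega^5(g_{s,i}-g^*_{s,i}),\qquad 2^{1-\ell}\omega^5(\zeta-\zeta^*), \tag{6}$$

$$\omega^5u_v,\qquad \omega^5(\rho_v-r_v),\qquad \omega^{-8}(\rho_{f,j}-r_{f,j}), \tag{7}$$

$$\omega^5(\sigma_1-\sigma_2+3u_{\rm out}+3),\qquad \omega^5(\sigma_2+\sigma_3-9). \tag{8}$$

Expanding the squares shows that half the sum of squares of the components (6) is

$$q(g)-4\omega^9\tau+\omega^{10}q_1(g)+\text{const}, \tag{9}$$

where $q_1$ is a quadratic with coefficients $O(1)$.

### 4.2 The Starting Point

We want the method to start at the point $\tilde x^0$ given by

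$$g=\gamma^0,\qquad u=y^0,\qquad \rho=r(\gamma^0,y^0),\qquad \sigma=(1,4,5).$$

One more variable and one more equation achieve this. Put

$$G=\tilde A^T(\tilde A\tilde x^0-\tilde b)+\tilde x^0,\qquad \Lambda=2+\omega^{-19}\|G\|_1 .$$

Let $x=(\tilde x,\xi)$, and let $Ax-b$ consist of $\tilde A\tilde x-\tilde b$ and the component

$$\xi+G^T(\tilde x-\tilde x^0)/\Lambda-2\Lambda . \tag{10}$$

If (10) vanishes and $\|\tilde x-\tilde x^0\|_\infty\le\omega^{-19}$, then

$$|\xi-2\Lambda|\le1. \tag{11}$$

This completes the construction. The data $A$ and $b$ are rational and computable in polynomial time.

*Lemma 4:*

*(a) The solution of (2) is $x^0=(\tilde x^0,\Lambda)$.*

*(b) $A$ has rank $m=n-1$. Its null space is spanned by the direction that changes $\sigma$ by $(1,1,-1)$ and fixes all other variables.*

*(c) The feasible set of $[\mathbf P]$ is a segment on which $\sigma=(\lambda,3+\lambda,6-\lambda)$, $0\le\lambda\le6$. All other components of $x$ are constant and positive on it.*

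*Proof:* Equation (2) says that $A^T(Ax-b)+x=0$. At $(\tilde x^0,\Lambda)$ the component (10) equals $-\Lambda$. The two blocks of $A^T(Ax-b)+x$ are therefore $G-G$ and $-\Lambda+\Lambda$. This proves (a).

The equations (6) and (7) determine $g$, $u$ and $\rho$ in turn, and (8) leaves only the stated direction free. Since $1+4-5=0$, that direction is orthogonal to $\tilde x^0$, and hence to $G$. So it does not change $\xi$, and (b) follows.

Every solution of $Ax=b$ has $g=g^*$, $u=0$ and $\rho=r(g^*,0)$. The numbers $g^*_{s,i}$ are negative, of order $\omega^{-10}$, and decreasing in $i$, and $\zeta^*<0$. Hence every wall is negative at $g^*$. Also $P_j(g^*)=1$, so $r_v=-3+O(\omega^2)$. Thus all switches are negative. The shifted variables are positive because $g^*=O(\omega^{-10})$. Finally, $\tilde x-\tilde x^0=O(\omega^{-18})$ for $0\le\lambda\le 6$, so $\xi>0$ by (11). ■

## 5 Behavior of the Newton Iterates

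Let $0\le k<T$. We call an index set $S$ *regular for time $k$* if it consists of:

- the gate switches $v$ with $y_v^{k+1}=1$;
- for each $f\in\mathcal F_k$, the switch $(f,k)$ and possibly other switches of the same wall.

The set $S(x^0)$ is regular for time 0. Indeed, by (5), a gate of phase 1 has $\rho_v=\omega^2I_v(y^0)$, and every other gate has $\rho_v\le-2+O(\omega^2)$. For the wall switches the claim follows from Lemmas 2(a) and 3(a). All remaining components of $x^0$ are positive.

If $S$ is regular, the Hessian of $Q_S$ has the same null space as $A$. The shortest Newton direction is orthogonal to this space. Hence the relation

$$\sigma_1+\sigma_2=\sigma_3, \tag{12}$$

which holds at $x^0$, is preserved by every step taken from a point with a regular active set.

### 5.1 The Newton Points

*Lemma 5: Suppose that $x$ satisfies (12) and that $S=S(x)$ is regular for time $k<T$. Then the coordinates $\hat g,\hat u,\hat\rho,\hat\sigma$ of the Newton point are $O(1)$, and the following hold.*

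*(a) $\hat g=\gamma^{k+1}+\omega^9(\gamma^{k+1}-\gamma^k)+O(\omega^{10})$ and $\hat u=y^{k+1}+O(\omega^2)$.*

*(b) $\hat\rho_v\ge\omega^2/3$ if $y_v^{k+2}=1$, and $\hat\rho_v\le-\omega^2/3$ otherwise.*

*(c) Let $f\in\mathcal F_k$. Then $\hat\rho_{f,j}=O(\omega^{15})$ for all $j$. If $f\in\mathcal F_{k+1}$, then $\hat\rho_{f,k+1}\ge\omega^{15}/5$. Otherwise $\hat\rho_{f,j}\le-\omega^{16}/3$ for all $j$.*

*(d) If $f\notin\mathcal F_k$, then $\hat\rho_{f,j}=R_f(\hat g)+\omega^{15}\hat u_{v(f,j)}$.*

*(e) $\hat\sigma=(1-2\hat u_{\rm out},\,4+\hat u_{\rm out},\,5-\hat u_{\rm out})$ and $|\hat\xi-2\Lambda|\le1$.*

*Proof:* The variables $\sigma$ and $\xi$ are not active, so (8) and (10) vanish at the Newton point. Together with (12), this gives the formula for $\hat\sigma$.

Minimizing $Q_S$ over a switch gives $\rho=r/2$ if the switch is in $S$, and $\rho=r$ otherwise. This proves (d). By (9), the pair $(\hat g,\hat u)$ minimizes

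$$\Psi=q(g)-4\omega^9\tau+\omega^{10}\Big(q_1(g)+\tfrac12\sum_vu_v^2+\tfrac14\sum_{v\in S}r_v^2\Big)+\tfrac14\omega^{-16}\sum_{(f,j)\in S}r_{f,j}^2 .$$

For $f\in\mathcal F_k$, let $n_f\in\{1,\dots,4\}$ be the number of its active switches, and let $\bar u_f$ be the mean of $u_{v(f,j)}$ over them. Put

$$z_f=R_f(g)+\omega^{15}\bar u_f,\qquad\text{so that}\qquad r_{f,j}=z_f+\omega^{15}(u_{v(f,j)}-\bar u_f). \tag{13}$$

By Lemma 2(c) we may use $(\tau,z,u)$ as coordinates. Up to a constant,

$$\Psi=2(\tau-k-1-\omega^9)^2+\sum_{f\in\mathcal F_k}\Big(m_fz_f+\tfrac14n_f\omega^{-16}z_f^2\Big)+\omega^{10}\Psi_1,$$

where

$$\Psi_1=q_1(g)+\tfrac12\sum_vu_v^2+\tfrac14\sum_{v\in S}r_v^2-\omega^5\sum_{f\in\mathcal F_k}m_f\bar u_f+\tfrac14\omega^4\sum_{(f,j)\in S}(u_{v(f,j)}-\bar u_f)^2 .$$

The coefficients of $\Psi_1$ are $O(1)$, and $g$ depends on $u$ with coefficients $O(\omega^{15})$. Let $\nu=1+\|(\hat\tau,\hat z,\hat u)\|_\infty$. The stationarity conditions give

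$$\hat\tau=k+1+\omega^9+O(\omega^{10})\nu,\qquad \hat z_f=-\frac{2m_f}{n_f}\,\omega^{16}+O(\omega^{26})\nu, \tag{14}$$

$$\hat u_v+\tfrac12\hat r_v\,\mathbf 1_{v\in S}+\tfrac12\omega^2\sum_{v'\in S}W_{v'v}\,\hat r_{v'}=O(\omega^4)\nu . \tag{15}$$

By (15), $\hat u_v=P_v(\hat g)+O(\omega^2)\nu$ for $v\in S$, and $\hat u_v=O(\omega^2)\nu$ otherwise. By (13) and (14), $\hat g=O(1)+O(\omega^{10})\nu$. Therefore $\nu=O(1)+O(\omega^2)\nu$, and so $\nu=O(1)$. This proves the boundedness assertion, and (11) completes (e).

We now have $R_f(\hat g)=O(\omega^{15})$ for $f\in\mathcal F_k$. With (14), this gives the formula for $\hat g$. The gates in $S$ have phase $k+1$, so (5) gives $P_v(\hat g)=1+O(\omega^9)$ for them. This proves (a).

For (b), first let $v$ have phase $k+2$. Then $v\notin S$. Moreover, $v$ is not an input of any gate in $S$, because those gates read only phase $k$. Thus (15) gives the sharper estimate $\hat u_v=O(\omega^4)$. Since $P_v(\gamma^{k+1})=0$,

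$$\hat\rho_v=\omega^2I_v(y^{k+1})+O(\omega^4).$$

As $|I_v(y^{k+1})|\ge\frac12$, the claim follows for these gates.

A gate of any other phase has $y_v^{k+2}=0$ and $P_v(\gamma^{k+1})\ge1$. If it is in $S$, then $\hat\rho_v=-1+O(\omega^2)$. If it is not, then $\hat\rho_v\le-3+O(\omega^2)$. This proves (b).

The first claim of (c) follows from (13) and (14). Suppose $f\in\mathcal F_{k+1}$. Then $\hat u_{v(f,j)}$ is $1+O(\omega^2)$ for $j\equiv k+1$, and $O(\omega^2)$ for the other $j$. The switch $(f,k)$ is active, so the mean $\bar u_f$ is at most $\frac12+O(\omega^2)$. Hence $\hat r_{f,k+1}\ge\frac12\omega^{15}-O(\omega^{16})$.

Suppose instead $f\notin\mathcal F_{k+1}$. Then all four gate values are $O(\omega^2)$. Since $2m_f/n_f\ge1$, we get $\hat r_{f,j}\le-\omega^{16}+O(\omega^{17})$. In both cases $\hat\rho$ equals $\hat r$ or $\hat r/2$, and (c) follows. ■

### 5.2 The Line Search

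The Newton point overshoots the next vertex of the clock path by about $\omega^9$. We show that the exact line search stops between the new wall at that vertex and the Newton point.

*Lemma 6: Let $0\le k<T$. Suppose that $S(x^i)$ is regular for time $i$ for all $i\le k$, and that the step lengths used so far lie in $[1-2\omega^9,1]$. Then the method does not stop in the iteration starting at $x^k$, and*

$$\varphi(1)\le\varphi(0)+\tfrac13\varphi'(0). \tag{16}$$

*For every admissible step length $\alpha$ the following hold.*

*(a) If $k+1<T$, then $\alpha\in[1-2\omega^9,1]$ and $S(x^{k+1})$ is regular for time $k+1$.*

*(b) If $k+1=T$, then $S(x^T)$ consists of the gate switches with $y_v^{T+1}=1$, together with the index 1 if the instance is positive.*

*In both cases no gate switch is zero at $x^{k+1}$.*

*Proof:* The point $x^k$ is a convex combination of $x^0$ and the earlier Newton points. Bounds on linear functions that hold at all those points therefore hold at $x^k$ with the same constants. By Lemma 5, the coordinates $g,u,\rho,\sigma$ of $x^k$ are $O(1)$, we have $\Lambda\le\xi^k\le2\Lambda+1$, and

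$$\rho^k_{f,j}-\rho^k_{f,j'}=O(\omega^{15}). \tag{17}$$

If $k\ge1$, the coordinates $g$ and $\rho$ of $x^k$ are within $O(\omega^9)$ of those of the preceding Newton point. Hence

$$\tau^k=k+O(\omega^9),\qquad \rho^k_{f,j}=R_f(\gamma^k)+O(\omega^9), \tag{18}$$

and this also holds for $k=0$. None of these constants grows with $k$.

The first component of (6) changes by $2+O(\omega^9)$ between $x^k$ and $\hat x$. Thus $D\ge3$, and $\varphi$ is strongly convex with modulus at least 3.

We next bound the terms $E_i$ of (3) for $0\le\alpha\le1$.

1. Gate switches and $\sigma_1$ contribute $O(\omega^{10})$. The shifted variables and $\sigma_2,\sigma_3,\xi$ are positive at both ends of the step and contribute nothing.

2. Consider an inactive switch of a wall $f\in\mathcal F_k$. Since $\rho^k_{f,k}\ge0$, (17) shows that its value at $x^k$ is $O(\omega^{15})$. So is its value at $\hat x$. It contributes $O(\omega^{-16}\omega^{30})=O(\omega^{14})$.

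3. An active switch of a wall in $\mathcal F_k$ contributes a nonpositive amount. By (18) and Lemma 5(c), its contribution at $\alpha=1$ is $O(\omega^{-16}\omega^9\omega^{15})=O(\omega^8)$.

4. The switches of a wall outside $\mathcal F_k\cup\mathcal F_{k+1}$ are negative at $x^k$, and at most $-2+O(\omega^9)$ at $\hat x$. They contribute nothing.

Suppose $k+1<T$. By Lemma 2(b), exactly one wall $f\in\mathcal F_{k+1}\setminus\mathcal F_k$ remains to be considered. Its switches move from $-2+O(\omega^9)$ to $2\omega^9+O(\omega^{10})$. The switch $(f,k+1)$ therefore reaches zero at

$$\alpha_0=1-\omega^9+O(\omega^{10}).$$

By (17) and Lemma 5(a),(d), each other switch of this wall has at $\alpha_0$ the value

$$(1-\alpha_0)\,O(\omega^{15})+\alpha_0\,\omega^{15}\big(-1+O(\omega^2)\big)<0 .$$

So this wall contributes nothing at $\alpha_0$. At $\alpha=1$ it contributes at least $\omega^{-16}\omega^9$. Consequently

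$$\varphi'(\alpha_0)\le-3(1-\alpha_0)+O(\omega^{10})<0,\qquad \varphi'(1)\ge\omega^{-7}-O(\omega^8)>0 .$$

Every admissible $\alpha$ therefore lies in $(\alpha_0,1]$, and the switch $(f,k+1)$ is active at $x^{k+1}$.

Suppose $k+1=T$. There is no new wall, so $\varphi'(1)=O(\omega^8)$. Strong convexity gives $\alpha^*=1+O(\omega^8)$.

In both cases,

$$x^{k+1}=\hat x+(1-\alpha)(x^k-\hat x),\qquad 1-\alpha=O(\omega^8).$$

For a switch of a wall in $\mathcal F_k$, the correction to $\hat\rho$ is $O(\omega^8\omega^9)=O(\omega^{17})$. This preserves the signs asserted in Lemma 5(c).

For all other switches, and for $g$, $u$ and $\sigma$, the correction is $O(\omega^8)$. This preserves the signs in Lemma 5(b) and in item 4. It also preserves the sign of $\hat\sigma_1=1-2y^{k+1}_{\rm out}+O(\omega^2)$. The shifted variables and $\sigma_2,\sigma_3,\xi$ remain positive. This proves (a), (b) and the last assertion.

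The Newton point is not in $\mathcal C_S$. If $k+1<T$, it violates the new wall, whose switches are inactive at $x^k$. If $k+1=T$, every active wall switch has $\hat\rho<0$. Hence the method does not stop.

Finally, $\sum_{i\notin S}(\hat x_i)_-^2=O(\omega^{-16}\omega^{18})+O(\omega^{10})=O(\omega^2)$. Since $\varphi'(0)=-D\le-3$, Lemma 1 gives (16). ■

### 5.3 The Simulation Theorem

*Theorem 1: From an instance $(\Phi,w,M)$ of circuit iteration one can compute in polynomial time integers $\ell,d$, indices $i_1,\dots,i_r$, and a rational program $[\mathbf P]$ with $c=0$, full row rank and a line segment as optimal set, such that the following holds. Start the Newton method at (2) and use any admissible step lengths. Then:*

*(a) The method stops after exactly $2^\ell$ iterations, and $2^\ell>dM$.*

*(b) For $1\le e\le M$, component $i_j$ of the iterate $x^{ed-1}$ is negative if bit $j$ of $\Phi^e(w)$ is 1, and positive otherwise.*

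*(c) If the instance is positive, the returned point is an endpoint of the optimal segment and has $x_1=0$. Otherwise all its components are positive.*

*The same conclusions hold for Armijo backtracking with first trial step 1 and sufficient decrease constant at most $1/3$.*

*Proof:* The set $S(x^0)$ is regular for time 0, so Lemma 6 applies successively for $k=0,\dots,T-1$. By (16), the Armijo rule accepts the admissible step $\alpha=1$ in each of these iterations.

Let $i_1,\dots,i_r$ be the switches of the gates in Lemma 3(c). A gate switch is active at time $k$ exactly when its gate fires at time $k+1$, and it is never zero. This proves (b).

By Lemmas 3(d) and 6(b), $S(x^T)$ is $\{1\}$ for a positive instance and is empty otherwise.

In the first case, $Q_S$ has a unique minimizer, namely the solution of $Ax=b$ with $\sigma=(0,3,6)$. In the second case, the minimizers of $Q_S$ are the solutions of $Ax=b$. The shortest step preserves (12), so it leads to $\sigma=(1,4,5)$.

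By Lemma 4(c), the Newton point lies in $\mathcal C_S$ in both cases. It is returned in iteration $T+1=2^\ell$. ■

## 6 Complexity of Prediction

*Theorem 2: Consider the Newton method started at (2) on feasible rational programs $[\mathbf P]$ with $c=0$. Let it use the exact line search, unit steps, or the Armijo rule of Theorem 1. Each of the following questions is PSPACE-hard.*

*(a) Does the method return a solution with $x_1=0$?*

*(b) Is a given variable negative at some iterate?*

*(c) Does the method stop within a number of iterations given in binary?*

*Questions (b) and (c) remain PSPACE-hard when $A$ is square and nonsingular, so that $F$ is strongly convex. For such $A$ and unit steps, (b) is PSPACE-complete.*

*Proof:* Part (a) follows from Theorem 1(c).

For the remaining parts, omit the variables $\sigma$ and the equations (8) before carrying out Section 4.2. Then $A$ is square and nonsingular. The variables $\sigma$ had no influence on $\hat g,\hat u,\hat\rho$, so Lemmas 5 and 6 hold with all references to them deleted. The unique minimizer of $F$ is strictly positive.

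The variable belonging to the switch of the gate out is negative at $x^{T-1}$ if the instance is positive. Otherwise it is positive at every iterate. This proves (b).

For (c), change the network so that stop fires at time $T$ only if the instance is not positive. Add a gate of phase 0 that fires at every opportunity unless stop prevents it. Lemmas 5 and 6 did not use Lemma 3(d), so they still apply.

If the instance is not positive, the method stops after $2^\ell$ iterations as before. If it is positive, $S(x^T)$ is nonempty. A Newton point in $\mathcal C_{S(x^T)}$ would then be a minimizer of $F$ with a nonpositive component, which is impossible. So the method does not stop in iteration $2^\ell$.

Finally, with unit steps and nonsingular $A$, each iterate after $x^0$ is the unique minimizer of some $Q_S$. It has polynomial encoding length, and there are at most $2^n$ such points. Simulating $2^n+1$ iterations therefore answers (b) in polynomial space. ■

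The result carries over to the problem for which the method was first designed [12]. For a threshold $\Gamma>0$, let

$$H(z)=\begin{cases}z^2/2&|z|\le\Gamma,\\ \Gamma|z|-\Gamma^2/2&|z|>\Gamma .\end{cases}$$

Huber regression minimizes the sum of $H$ over a list of affine residuals. An observation is an *outlier* if its residual exceeds $\Gamma$ in absolute value.

*Corollary 1: Apply the Newton method, with exact line search and shortest Newton directions, to a Huber regression problem from a given starting point. It is PSPACE-hard to decide whether a given observation is an outlier at the returned estimate.*

*Proof:* Take the program of Theorem 1. Lemmas 4–6 bound all its iterates and Newton points by a number of polynomial length that is known in advance. We can therefore choose $\Gamma$ of polynomial length such that all segments $[x^k,x^k+2h^k]$ lie in the open set

$$U=\{x\mid \|x\|_\infty<\Gamma,\ \|Ax-b\|_\infty<\Gamma\}.$$

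Use the residuals $(Ax-b)_j$, $x_i+\Gamma$ and $x_i-3\Gamma$. For $|x_i|<\Gamma$,

$$H(x_i+\Gamma)+H(x_i-3\Gamma)=\tfrac12(x_i)_-^2+3\Gamma^2 .$$

On $U$, the Huber objective thus equals $F$ plus a constant and has the same quadratic pieces. From $x^0$ the two methods generate the same iterates. The observation with residual $x_1+\Gamma$ is an outlier at the returned point exactly when $x_1>0$. ■

## 7 Conclusions

The finite Newton method can carry out an arbitrary polynomial-space computation while decreasing a convex piecewise quadratic function at every step. On our instances all step lengths are close to one, so the behavior is not caused by a short or inaccurate line search. Nor can it be removed by a different rule for choosing $t$, since $F$ does not depend on $t$.

The data have polynomial encoding length, but their magnitudes span an exponential range. The results therefore do not conflict with the small iteration counts reported in [15]. We leave the following questions open:

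- Does prediction with the exact line search belong to PSPACE? We have no polynomial bound on the length of the exact iterates, and we prove only hardness in that case.
- Does hardness persist for network matrices?
- Does it persist when the rows and columns of $A$ are equilibrated before $F$ is formed?

## References

[1] Adler I, Papadimitriou C, Rubinstein A (2014) On simplex pivoting rules and complexity theory. Proceedings of IPCO 2014. arXiv:1404.3320

[2] Bach E, Disser Y, Huiberts S, Mosis N (2025) An unconditional lower bound for the active-set method in convex quadratic maximization. arXiv preprint

[3] Ben Gharbia I, Gilbert JC (2012) Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming* 134:349–364

[4] Chatziafratis V, Roughgarden T, Wang JR (2019) On the computational power of online gradient descent. Proceedings of COLT 2019

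[5] De Loera JA, Haddock J, Rademacher L (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J Comput* 49:138–169

[6] Disser Y, Skutella M (2015) The simplex algorithm is NP-mighty. Proceedings of SODA 2015

[7] Fearnley J, Savani R (2015) The complexity of the simplex method. Proceedings of STOC 2015, 201–208

[8] Gärtner B, Jaggi M, Maria C (2012) An exponential lower bound on the complexity of regularization paths. *J Comput Geom* 3:168–195

[9] Goldberg PW, Papadimitriou CH, Savani R (2013) The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans Econ Comput* 1(2)

[10] Hermans B, Themelis A, Patrinos P (2019) QPALM: A Newton-type proximal augmented Lagrangian method for quadratic programs. arXiv:1911.02934

[11] Keerthi SS, DeCoste D (2005) A modified finite Newton method for fast solution of large scale linear SVMs. *J Mach Learn Res* 6:341–361

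[12] Madsen K, Nielsen HB (1990) Finite algorithms for robust linear regression. *BIT* 30:682–699

[13] Mairal J, Yu B (2012) Complexity analysis of the Lasso regularization path. Proceedings of ICML 2012

[14] Mangasarian OL (2002) A finite Newton method for classification. *Optim Methods Softw* 17:913–929

[15] Pinar MÇ (1996) Linear programming via a quadratic penalty function. *Math Methods Oper Res* 44:345–370

[16] Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114
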